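# THE EXACT COST OF DISCONTINUITIES AT UNKNOWN LOCATIONS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much discontinuities at unknown locations add to the minimax mean integrated squared error in density estimation. The densities are bounded by $M$, are supported on an unknown subinterval of $[0,1]$, and jump by at least a fixed amount at both ends. They satisfy a Sobolev bound of order $m$ except at up to $J$ unknown interior points. Put $N=n^{1/(2m+1)}$, and suppose that the required spacing $\delta$ of the breakpoints satisfies $N\delta\to\infty$ and $2M(J+1)\delta\le1$. We prove that, for fixed or growing $J\ge1$, the minimax risk exceeds Pinsker's bound by $\{2\rho^*M+o(1)\}J\log(N/J)/n$. The constant $\rho^*\in(0,1)$ solves an explicit equation. For $m=2$ it is 0.893, or 0.447 if only the derivative can jump in the interior. When the parameters of the class are known, the bound is attained by an adjusted kernel estimate with a correction computed from its residuals. At the largest permitted spacing, Pinsker's constant remains valid if and only if $J=o(N)$.

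*Key words and phrases:* Boundary effects, change point, characteristic function, kernel density estimation, Pinsker's constant, second order minimax risk.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with density $f$, and let $\tilde\phi$ be their sample characteristic function. A kernel estimate with bandwidth $\beta$ has Fourier transform $W(\beta\lambda)\tilde\phi(\lambda)$, where $W$ is a low-pass filter. Chiu (2000) observed that such a filter discards much of the information about a discontinuity, whether it lies at the boundary or elsewhere. For a boundary at a known place, he proposed estimates of the type

$$W(\beta\lambda)\{\tilde\phi(\lambda)-\hat\psi(\lambda)\}+\hat\psi(\lambda),\tag{1.1}$$

applied to the real part, where $\hat\psi$ estimates the contribution of the discontinuity. The adjustment restores the rate of convergence available for smooth densities.

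Equal rates do not tell us how much of the effect of a discontinuity can be removed. We answer this question when the locations are unknown. For the piecewise Sobolev classes of Section 3, with at most $J\ge1$ well separated interior breakpoints, the minimax mean integrated squared error (MISE) is

$$\frac{P_n}{n}+\{2\rho^*M+o(1)\}\frac{J\log(N/J)}{n},\qquad N=n^{1/(2m+1)}.\tag{1.2}$$

Here $P_n/n$ is Pinsker's bound for smooth densities, and $M$ bounds the density. Conspicuous discontinuities, including the unknown ends of the support, contribute nothing at this order. The whole cost comes from those just too faint to be located.

Pinsker (1980) found the sharp first order risk for smooth signals. Efroimovich and Pinsker (1982) and Schipper (1996) gave versions for densities. Korostelev (1987) and Müller (1992) obtained rates for curves with jumps. The closest earlier result is due to Oudshoorn (1998), who showed that Pinsker's constant is still attainable in Gaussian white noise when there are finitely many jumps. That theorem says that their cost is $o(N/n)$. Formula (1.2) gives the order and the constant of the cost, and allows the number of jumps to grow.

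Second order terms for Sobolev classes without jumps are obtained in the Gaussian model by Allard (2025). His comparison of linear and nonlinear risks has an error of order $(N\log n)^{1/2}/n$ in our notation. For fixed $J$, this is much larger than the term we need to identify.

The expression $2J\log(N/J)$ is familiar from sparse normal means (Donoho, Johnstone, Hoch and Stern (1992)). However, (1.2) is not the sum of the risks of two separate problems. One jump on a constant background costs only order $\log\log n/n$ in regression (Gao, Han and Zhang (2020)). The smooth component conceals the jump, and in the least favorable case it also changes shape around the jump. The constant $\rho^*$ measures this interaction.

Section 2 reviews the smooth case. Section 3 states the main theorem, and Section 4 describes a procedure attaining the bound. Section 5 evaluates the constant. Proofs are in Section 6.

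## 2. MISE and the Minimax Risk for Smooth Densities

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Fourier transforms are taken with $\exp(i\lambda x)$. Fix an integer $m\ge1$ and put

$$t=|\lambda|^m,\qquad W(\lambda)=(1-t)_+,\qquad b(\lambda)=1-W(\lambda)=\min(t,1).$$

Let $w$ be the kernel with transform $W$. We also write $W$ and $B$ for the operators with Fourier multipliers $W(\lambda)$ and $b(\lambda)$.

If $\|f^{(m)}\|^2\le L$, Parseval's formula bounds $n$ times the MISE of the kernel estimate by $\|w\|^2/\beta+nL\beta^{2m}$. Its minimum is

$$P_n=\min_{\beta>0}\Big\{\frac{\|w\|^2}{\beta}+nL\beta^{2m}\Big\}
=\{(2m+1)L\}^{1/(2m+1)}\Big\{\frac{m}{\pi(m+1)}\Big\}^{2m/(2m+1)}N.\tag{2.1}$$

The minimizing bandwidth is of order $1/N$. The first order theory says that the minimax MISE for smooth densities is $\{1+o(1)\}P_n/n$.

## 3. Effects of Discontinuities on the Minimax Risk

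Fix $L>0$, $M>1$, $0<M_0<M$ and a nonempty set $\mathcal O\subset\{0,\ldots,m-1\}$. We write $f^{[m]}$ for the $m$th derivative taken between breakpoints. Let $\mathcal F$ be the class of densities satisfying the next two assumptions.

**Assumption 1.** There are breakpoints $0\le\tau_0<\cdots<\tau_{j+1}\le1$, at least $\delta$ apart, with $0\le j\le J$. The density vanishes outside $[\tau_0,\tau_{j+1}]$ and belongs to the Sobolev space $H^m$ between consecutive breakpoints. Also $f\le M$ and $\|f^{[m]}\|^2\le L$.

**Assumption 2.** Both $f(\tau_0+)$ and $f(\tau_{j+1}-)$ are at least $M_0$. At the interior breakpoints, a derivative of order $s<m$ can jump only if $s\in\mathcal O$.

The numbers $J$ and $\delta$ may depend on $n$.

**Assumption 3.** $N\delta\to\infty$ and $2M(J+1)\delta\le1$.

Thus the breakpoints are many bandwidths apart and have room to move. Assumption 3 implies $J=o(N)$, and every $J=o(N)$ is allowed for a suitable $\delta$. Put

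$$\ell=\log\frac{N}{J+1},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$

where the infimum is over all estimates. Then $\ell\to\infty$ and $(J+1)\ell=o(N)$.

Jumps $d=(d_0,\ldots,d_{m-1})$ in the successive derivatives at $\tau$ contribute $e^{i\lambda\tau}\psi_d(\lambda)$ to the Fourier transform, where

$$\psi_d(\lambda)=\sum_{s<m}d_s(-i\lambda)^{-s-1}.$$

Call $d$ admissible if $d_s=0$ for $s\notin\mathcal O$. For $0<\rho\le1$, define the quadratic form

$$\Psi_\rho(d)=\int_{|\lambda|\le1}|\psi_d|^2\,\frac{t^2(t-\rho)}{\rho}\,d\lambda+\int_{|\lambda|>1}|\psi_d|^2\,\frac{(1-\rho)t^2}{t^2-1+\rho}\,d\lambda.\tag{3.1}$$

Its maximum over admissible unit vectors is continuous and strictly decreasing in $\rho$. The maximum tends to infinity as $\rho\to0$ and is negative at $\rho=1$. Let $\rho^*\in(0,1)$ be its unique zero. It depends only on $m$ and $\mathcal O$.

**Theorem 1.** *Under Assumptions 1 to 3,*

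$$nR_n=P_n+2\rho^*MJ\ell+o\{(J+1)\ell\}.$$

For $J\ge1$ this is (1.2). For $J=0$ it says that the two unknown boundaries cost $o(\log n/n)$. The theorem also determines when the first order theory fails.

**Corollary.** *Let $\delta=1/\{2M(J+1)\}$, with $J$ any sequence of nonnegative integers. Then $nR_n/P_n\to1$ if and only if $J=o(N)$.*

## 4. Estimation of the Discontinuities and the Adjusted Procedure

Let $\beta$ be the minimizer in (2.1), and put $\nu=n\beta$. We measure distance in bandwidths. Let $y$ be the measure with mass $\nu^{-1/2}$ at each $X_i/\beta$. Its mean has density

$$\theta(x)=\nu^{1/2}f(\beta x).$$

An estimate $\hat\theta$ gives $\hat f(x)=\nu^{-1/2}\hat\theta(x/\beta)$, and $n\|\hat f-f\|^2=\|\hat\theta-\theta\|^2$. The procedure uses small constants $\epsilon\le1/20$ and $h\le1/5$, and large integers $A$ and $T$. Write

$$p_d(x)=\sum_{s<m}d_sx^s/s!,\qquad |d|_h^2=\sum_{s<m}h^{2s+1}d_s^2.$$

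**Step 1: conspicuous discontinuities.** Fix a smooth function $\vartheta$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Put $\vartheta_s(x)=x^s\vartheta(x)$. For $a\in h\mathbb Z$, let $F(a)$ have components

$$F_s(a)=h^{-1/2}\int\vartheta_s^{(m)}\{(x-a)/h\}\,y(dx),\qquad s<m.$$

A breakpoint within $h$ of $a$, with jumps $d$, contributes a vector of length at least $c_1|d|_h$ to $EF(a)$. Here $c_1>0$ depends only on $m$, because the Wronskian matrix of $1,x,\ldots,x^{m-1}$ is uniformly invertible on $[-1,1]$.

Flag $a$ if $|F(a)|>c_2\sqrt\ell$ and $a$ is the leftmost maximizer of $|F|$ on $h\mathbb Z\cap[a-1,a+1]$. The constant $c_2=c_2(m,M)$ is chosen in Lemma 5. For each flagged $a$, minimize $\|p\|^2-2\int p\,dy$, to within one, over the functions on $I_a=[a-3h,a+3h]$ of the form

$$p(x)=p_0(x)+p_d(x-\tau)1\{x>\tau\}.$$

Here $p_0$ is any polynomial of degree less than $m$, $|\tau-a|\le2h$, and $c_1|d|_h\le2|F(a)|$. Denote the fitted values by $\hat\tau_a$ and $\hat d_a$.

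**Step 2: adjustment.** Following (1.1), let $\tilde\theta$ be the sum of $Wy$ and the function with transform

$$b(\lambda)\sum_a e^{i\lambda\hat\tau_a}\psi_{\hat d_a}(\lambda).$$

A missed discontinuity leaves a bias whose norm is of order $\sqrt\ell$. The bias of the smooth component can have norm of order $\sqrt N$, so their inner product can be much larger than $\ell$. The last step controls this product.

**Step 3: correction from the residuals.** Take an orthonormal basis of $L^2(0,1)$ consisting of smooth functions with compact support in $(0,1)$. Translate its first $A$ members to every unit interval $[k,k+1]$. Group the unit intervals into consecutive blocks of $T$, with an independent offset uniform on $\{0,\ldots,T-1\}$. Let $\Pi_i$ be the projection on the $AT$ functions in block $i$, and put $\Pi=\sum\Pi_i$. In these bases the matrix $\Sigma=\Pi_iB\Pi_i$ does not depend on $i$, and $0\le\Sigma\le I$.

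Let $U$ be the unitary operator with multiplier $(-i\lambda)^m/t$. Up to sign, it is the identity for even $m$ and the Hilbert transform for odd $m$. Define

$$q(r)=\frac{\langle r,(\Sigma+\epsilon I)^{-1}r\rangle}{2M},\qquad G(r)=\chi\{q(r)\}\,r,$$

$$\hat\theta=\tilde\theta+U^*\sum_iG\{\Pi_iU(y-\tilde\theta)\}.\tag{4.1}$$

The function $\chi$ is smooth and nondecreasing, takes values in $(0,1]$, and satisfies

$$\begin{gathered}\chi(x)\le e^{-\ell}\ \ (x\le\epsilon\ell),\qquad \chi(x)=1\ \ \{x\ge(1+8\epsilon)\ell\},\\ \chi'\le(1-4\epsilon)\chi,\qquad \chi'+|\chi''|\le C/(\epsilon\ell).\end{gathered}\tag{4.2}$$

To construct it for large $\ell$, use $(\epsilon\ell)^{-1}\exp\{(1-4\epsilon)(x-x_0)\}$ up to $x_0=(1+6\epsilon)\ell$. Continue along the tangent until it reaches one, and keep it constant afterwards. Then convolve with a fixed smooth density on $[-1,1]$.

Averaging (4.1) over the offset removes the randomization without increasing the risk. Step 3 combines ideas from limited translation rules (Efron and Morris (1971)) and block thresholding (Hall, Kerkyacharian and Picard (1998)). Its analysis uses the risk identity of Stein (1981).

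**Theorem 2.** *Suppose Assumptions 1 to 3 hold, and let $\epsilon_0>0$. There are constants $\epsilon,h,A,T$ and $C_0$ such that, for all large $n$ and all $f\in\mathcal F$,*

$$nE\|\hat f-f\|^2\le P_n+2\rho^*MJ_f\,\ell+\epsilon_0(J+1)\ell.$$

*Here $J_f\le J$ counts the interior breakpoints at which*

$$n\beta^{2s+1}\{f^{(s)}(\tau+)-f^{(s)}(\tau-)\}^2\le C_0\ell\quad\text{for all }s<m.$$

The procedure uses $m$, $L$ and $M$, and it uses $J$ through $\ell$. We do not treat their selection from the data.

## 5. The Constant for One and Two Derivatives

When $m=2$, a jump in $f$ enters the imaginary part of $\psi_d$, and a jump in $f'$ enters the real part. This is the separation exploited by Chiu (2000), and it makes (3.1) diagonal. Expanding the second integral in powers of $1-\rho$ gives Table 1.

Table 1. Equations for $\rho^*$ and their roots.

| $m$ | Interior jumps | Equation | $\rho^*$ |
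|---|---|---|---|
| 1 | $f$ | $\frac1{2\rho}+\sum_{j\ge1}\frac{(1-\rho)^j}{2j-1}=1$ | 0.723 |
| 2 | $f$, with or without $f'$ | $\frac1{5\rho}+\sum_{j\ge1}\frac{(1-\rho)^j}{4j-3}=\frac13$ | 0.893 |
| 2 | $f'$ only | $\frac1{3\rho}+\sum_{j\ge1}\frac{(1-\rho)^j}{4j-1}=1$ | 0.447 |

For $m=2$ and fixed $J$, each possible jump therefore adds about $0.357M\log n/n$ to the minimax risk. For a plain step, the ratio of squared bias to signal strength is $\int b^2\lambda^{-2}/\int b\lambda^{-2}=2/3$. The larger value 0.893 comes from reshaping the density around the step, as in Lemma 1 below.

## 6. Proofs

Notation introduced in Section 6.1 is local to that subsection.

### 6.1. The lower bound

Fix $0<\rho<\rho^*$ and $0<\epsilon<1$.

**Lemma 1.** *There is a compactly supported $v\in H^m(\mathbb R\setminus\{0\})$, with admissible jumps at zero, such that*

$$\int v=0,\qquad\langle v,Bv\rangle=1,\qquad\|Bv\|^2-\|v^{[m]}\|^2>\rho.$$

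**Proof.** Take an admissible $d$ with $\Psi_\rho(d)>0$, and let $v$ have transform $\hat v=t^2\psi_d/(t^2-b^2+\rho b)$. Both $\hat v$ and $t(\hat v-\psi_d)$ are square integrable. Hence $v\in H^m(\mathbb R\setminus\{0\})$, with jumps $d$. Substitution gives

$$\|Bv\|^2-\|v^{[m]}\|^2-\rho\langle v,Bv\rangle=\frac1{2\pi}\int\{(b^2-\rho b)|\hat v|^2-t^2|\hat v-\psi_d|^2\}=\frac{\Psi_\rho(d)}{2\pi}>0.$$

The left side is continuous on $H^m(\mathbb R\setminus\{0\})$. We may therefore apply a distant smooth cutoff, subtract a wide flat smooth function to remove the integral, and normalize. ∎

**Reduction.** Take $\max(1,M_0)<M_1<M$. The map $f\mapsto M_1f(M_1\,\cdot)$ multiplies squared error by $M_1$ and $\|f^{[m]}\|^2$ by $M_1^{2m+1}$. Also $P_n$ is proportional to $L^{1/(2m+1)}$. It is therefore enough to prove, for every $L$, the lower bound

$$P_n+2(1-\epsilon)\rho J\ell-o\{(J+1)\ell\}\tag{6.1}$$

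using densities on $[0,1]$ that tend uniformly to one and have breakpoints at least $1/\{2(J+1)\}$ apart. We then let $M_1\uparrow M$, $\rho\uparrow\rho^*$ and $\epsilon\downarrow0$.

**The prior.** Place $J$ zones of length $1/(2J)$ in $[0,1]$, separated from each other and from the ends by $1/\{2(J+1)\}$. Let $R=\lfloor N/\ell\rfloor$. Each zone contains at least $ce^\ell/\ell$ points of $R^{-1}\mathbb Z$. Choose one point uniformly from each zone, independently, and call the resulting set $\tau$. It is empty if $J=0$. For a bandwidth $\beta$ to be specified, put

$$v_p(x)=\{2(1-\epsilon)\ell/\beta\}^{1/2}v\{(x-p)/\beta\},\qquad v_\tau=\sum_{p\in\tau}v_p.$$

Let $\varphi_k$ be the orthonormal sines and cosines on $[0,1]$, with frequencies $\lambda_k\in2\pi\mathbb N$. Put $t_k=(\beta\lambda_k)^m$ and $w_k=1-t_k$. Sums over $k$ are restricted to $\lambda_k\ge\sqrt\ell$ and $t_k<1$. Let $W_n$ multiply these Fourier coefficients by $w_k$ and annihilate the others. We use

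$$f=1+n^{-1/2}\theta,\qquad\theta=g+v_\tau,\qquad g=\sum g_k\varphi_k.$$

The scaled roughness of $f$ has the form

$$Q=\beta^{2m}\|\theta^{[m]}\|^2=\sum(t_kg_k+u_k)^2+Q_0.$$

Here $u_k$ and $Q_0\ge0$ do not depend on $g$, and

$$\sum u_k^2+Q_0=V:=2(1-\epsilon)J\ell\|v^{[m]}\|^2=o(N).$$

Under $\mu_0$, let the $g_k$ be independent normal variables with mean zero and variance $w_k/t_k$. By continuity, we can choose $\beta\asymp1/N$ so that

$$E_{\mu_0}Q=\sum t_kw_k+V=nL\beta^{2m}.$$

Put $s=(J+1)^{1/2}$. Given $\tau$, the prior $\mu_\tau$ is $\mu_0$ conditioned on the shell

$$nL\beta^{2m}-s\le Q\le nL\beta^{2m}.$$

The roughness constraint then holds surely. Whenever $\sum t_k^2g_k^2=O(N)$, the Cauchy–Schwarz inequality and $\lambda_k\ge\sqrt\ell$ give $\|g\|_\infty=o(\sqrt n)$. Also $\|v_\tau\|_\infty=O(\sqrt{N\ell})=o(\sqrt n)$. Thus $f$ is a density tending uniformly to one.

Under $\mu_0$, the variable $Q$ is asymptotically normal with variance of order $N$. Indeed, its part linear in $g$ has variance $o(N)$, and Lyapunov's theorem applies to the quadratic part. The characteristic function of $Q/\sqrt N$ is bounded in modulus by

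$$\prod(1+4\omega^2t_k^2w_k^2/N)^{-1/4}\le C/(1+\omega^2).$$

Fourier inversion gives a local limit theorem, so the shell has probability at least $cs/\sqrt N$. It also bounds by $C/\sqrt N$ the densities of $Q$, of its sine part and of its cosine part. Integrating out either part shows the following, uniformly in $\tau$.

(*) The law under $\mu_\tau$ of the sine coefficients is at most $C$ times their law under $\mu_0$. The same holds for the cosine coefficients.

We can thus transfer moment bounds for sums from $\mu_0$ to $\mu_\tau$ by splitting each sum in two.

**The risk when $\tau$ is known.** Let $y_k=n^{-1/2}\sum_i\varphi_k(X_i)=\theta_k+\xi_k$. The estimate $W_ny+(I-W_n)v_\tau$ of $\theta$ has error $\varepsilon$ with coordinates $w_k\xi_k-t_kg_k$. Pairing sines with cosines gives

$$\sum w_k^2\operatorname{Var}(\xi_k\mid f)=\sum w_k^2-o(1)=\|w\|^2/\beta+O(\sqrt\ell).$$

By (*), $E\sum t_k^2g_k^2=nL\beta^{2m}-V+O(s+\sqrt V)$. Hence (2.1) yields

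$$E\|\varepsilon\|^2\ge P_n-V-o\{(J+1)\ell\}.\tag{6.2}$$

We claim that, with $X$ denoting the sample,

$$E\|E(\varepsilon\mid X,\tau)\|^2=O(1).\tag{6.3}$$

The score for $g_k$ is $\xi_k^*=n^{-1/2}\sum_i\varphi_k(X_i)/f(X_i)$. Given $f$, the score vector has mean zero and covariance at most $2I$. Moreover,

$$E|\xi^*-\xi|^2\le CN\,E\|f-1\|^2\le CN\Big(\sum t_k^{-1}+J\ell\Big)\Big/n=o(1).$$

Put $a_k=w_kt_k(t_kg_k+u_k)$ and $\alpha=\sum a_k^2/w_k$, which is positive on the shell. If $\mathbf e_k$ is the $k$th coordinate vector, the field $w_k\mathbf e_k-a_ka/\alpha$ is tangent to the level sets of $Q$. We integrate the posterior density by parts along this field, as in the van Trees argument of Gill and Levit (1995). There is no boundary term, so

$$E(w_k\xi_k^*-t_kg_k\mid X,\tau)=E\Big\{\frac{a_k}{\alpha}(a\cdot\xi^*-\Xi)+a\cdot\nabla\frac{a_k}{\alpha}\,\Big|\,X,\tau\Big\},$$

where $\Xi=\sum t_k^2\{(t_kg_k+u_k)g_k-w_k\}$.

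We have $|a|^2\le\alpha$, $|(a\cdot\nabla)a|\le|a|$ and $|a\cdot\nabla\alpha|\le2\alpha$. The vector in braces therefore has length at most $\alpha^{-1/2}(|a\cdot\xi^*|+|\Xi|+3)$. By (*), $E\Xi^4=O(N^2)$. Under $\mu_0$, the sine terms with $1/4\le t_k\le3/4$ bound $\alpha$ below by a constant times a noncentral chi-square with order $N$ degrees of freedom. Thus (*) also gives $E\alpha^{-2}=O(N^{-2})$. These bounds prove (6.3).

**The locations cannot be recovered.** Fix a zone, and reveal the locations in all other zones. Let $v_-$ be the sum of their functions. If $p$ is the remaining location, put $g'=g+W_nv_p$, and let $\mathbb P_p$ be the law of $(g',X)$.

Define $Q'=\beta^{2m}\|(g'+v_-)^{[m]}\|^2$. The function $\beta^m(W_nv_p-v_p)^{[m]}$ has squared norm $O(\ell)$, so (*) gives $Q'-Q=O_P(s\ell)$. Hence, with probability tending to one,

$$|Q'-nL\beta^{2m}|\le s\ell^2.\tag{6.4}$$

Define a law $\mathbb P_*$, independent of $p$, as follows. Draw $g'$ from $\mu_0$ conditioned on (6.4), and then sample from $f_*=1+n^{-1/2}(g'+v_-)$. This density also tends uniformly to one. The event (6.4) has $\mu_0$-probability at most $Cs\ell^2/\sqrt N$. On this event, writing $v_{pk}$ for the coefficients of $v_p$,

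$$\log\frac{d\mathbb P_p}{d\mathbb P_*}\le\log(C\ell^2)+\sum t_kg_kv_{pk}+\frac12\sum t_kw_kv_{pk}^2+\sum_i\log\frac{f(X_i)}{f_*(X_i)}.$$

Under $\mathbb P_p$, the first sum is $O_P(\sqrt\ell)$ by (*). Given $g$, the last sum has mean $\{1/2+o(1)\}\|(I-W_n)v_p\|^2$ and variance $O(\ell)$. Since $t_kw_k+t_k^2=1-w_k$, the right side equals

$$\tfrac12\langle v_p,(I-W_n)v_p\rangle+o_P(\ell)=(1-\epsilon)\ell+o_P(\ell),$$

uniformly in all the locations. The last equality uses a Riemann sum and $\langle v,Bv\rangle=1$.

Any rule for guessing $p$ therefore succeeds with probability at most

$$o(1)+\frac{e^{(1-\epsilon/2)\ell}}{ce^\ell/\ell}=o(1).$$

In particular, the largest posterior probability in each zone has expectation $o(1)$. It follows that

$$\sum_pE\operatorname{Var}(1\{p\in\tau\}\mid X)\ge\{1-o(1)\}J.\tag{6.5}$$

**Completion.** Regard $[0,1]$ as a circle. The Gram matrix of the $R$ functions $(I-W_n)v_p$ is circulant. Each eigenvalue is at least

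$$2(1-\epsilon)\ell\,R\beta\sum_{j\equiv j_0\ (\mathrm{mod}\ R)}|(b\hat v)(2\pi j\beta)|^2$$

for some $j_0$. Since $R\beta\to0$, this is at least $2(1-\epsilon)\ell\{\|Bv\|^2-o(1)\}$, uniformly in $j_0$.

For any estimate $\hat\theta$, write $\hat\theta-\theta=\varepsilon+\Delta$, where $\Delta=(\hat\theta-W_ny)-(I-W_n)v_\tau$. The eigenvalue bound and (6.5) give

$$E\|\Delta\|^2\ge2(1-\epsilon)J\ell\{\|Bv\|^2-o(1)\}.$$

Since $\Delta$ is a function of $(X,\tau)$, (6.3) gives

$$E\|\hat\theta-\theta\|^2\ge E\|\varepsilon\|^2+E\|\Delta\|^2-C(E\|\Delta\|^2)^{1/2}.$$

Now (6.2) and Lemma 1 prove (6.1). ∎

### 6.2. Preparations for the upper bound

We return to the notation of Section 4. Breakpoints and jumps are now those of $\theta$. All bounds are uniform over $\mathcal F$. Constants $C$ do not depend on $h,A,T$, while $C'$ and the $O$ and $o$ terms may. The offset is held fixed until it is mentioned again.

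Put $\xi=y-\theta$ and $f_\beta(x)=f(\beta x)$. For test functions $\varphi$ and $\varphi'$,

$$\operatorname{Cov}\{\xi(\varphi),\xi(\varphi')\}=\int\varphi\varphi'f_\beta-\beta\int\varphi f_\beta\int\varphi'f_\beta.\tag{6.6}$$

On a breakpoint-free interval of length $\Lambda=\min(\delta/\beta,\sqrt N)$, the function $f_\beta$ is within $C(\Lambda\beta)^{m-1/2}=o(1)$ of each of its Taylor polynomials of degree $m-1$. Since $0\le f_\beta\le M$ and $\Lambda\to\infty$, Markov's inequality for polynomials has two consequences. The oscillation of $f_\beta$ on breakpoint-free intervals of bounded length is $o(1)$. Also, all jump vectors of $\theta$ satisfy $|d|\le C\sqrt\nu$.

Let $D$ denote distributional differentiation, and let $S$ have multiplier $1/\max(1,t)$. Then $UB=SD^m$. Put

$$g=\theta^{[m]},\qquad\sigma=\|g\|^2-\|Sg\|^2=\frac1{2\pi}\int(t^2-1)_+|\widehat{Sg}|^2.$$

For a breakpoint $\tau$ with jumps $d$, let $\kappa_\tau=SD^m\{p_d(\cdot-\tau)1_{(\tau,\infty)}\}$. Its transform has modulus $b|\psi_d|$. Define $\hat\kappa_a$ in the same way from $\hat\tau_a$ and $\hat d_a$. Set

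$$\zeta=\sum_\tau\kappa_\tau-\sum_a\hat\kappa_a,\qquad u=UW\xi-Sg,$$

$$\xi_i=\Pi_iU\xi,\qquad z_i=\Pi_i(UB\xi+Sg),\qquad H(r)=r-G(r).$$

Then $U(\tilde\theta-\theta)=u-\zeta$ and $\Pi_iu=\xi_i-z_i$. The loss $\|\hat\theta-\theta\|^2$ is therefore

$$\Gamma(\zeta)=\sum_i|\xi_i-H(z_i+\Pi_i\zeta)|^2+\|(I-\Pi)(u-\zeta)\|^2.\tag{6.7}$$

From (4.2) and $2M\epsilon\,q(r)\le|r|^2\le2M(1+\epsilon)q(r)$,

$$H(r)=0\ \text{ if }|r|^2>4M\ell,\qquad\|\nabla G\|\le C,\qquad\|\nabla^2G\|\le C\sqrt\ell.\tag{6.8}$$

Define the gain in block $i$ by $\mathcal G_i=|z_i|^2-|H(z_i)|^2\ge0$.

Write $\|\cdot\|_k$ for the $L^2$ norm on $[k,k+1]$. Call $\varphi$ a *bump of size $\alpha$ at $x$* if $\|\varphi\|_k\le\alpha(1+|k-x|)^{-3/2}$ for all $k$. If $\Delta$ is a sum of bumps with a bounded number of centers per unit interval, Young's inequality gives

$$\sum_k\|\Delta\|_k\le C\sum\alpha,\qquad\|\Delta\|^2\le C\sum\alpha^2.\tag{6.9}$$

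Let $\Pi_\tau$ be the sum of the $\Pi_i$ over the one or two blocks meeting $(\tau-\sqrt T,\tau+\sqrt T)$.

**Lemma 2.** (a) *Let $p$ be piecewise polynomial of degree less than $m$, with all breaks in $[a-2h,a+2h]$. Then $SD^mp$ is a bump at $a$ of size $Ch^{1/2-m}\|p\|_{L^2(I_a)}$.*

(b) *The function $\kappa_\tau$ is a bump of size $C|d|$. The function $(I-\Pi_\tau)\kappa_\tau$ is a bump of size $c_{A,T}|d|$, where $c_{A,T}\to0$ as $A,T\to\infty$. Both statements remain true if $\kappa_\tau$ is first convolved with a fixed Schwartz function.*

**Proof.** The multipliers of $S$ and $D^mS$ are bounded, and their second derivatives are finite measures. Their kernels are therefore $O(x^{-2})$ away from zero. For $\varphi$ supported in $[k,k+1]$, it follows that

$$\|S\varphi\|_{H^m[a-1,a+1]}\le C(1+|k-a|)^{-2}\|\varphi\|.\tag{6.10}$$

Take a smooth cutoff $\omega$ at scale $h$, supported in $I_a$ and equal to one near $[a-2h,a+2h]$. By Leibniz's rule and Sobolev embedding,

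$$|\langle D^mp,S\varphi\rangle|=|\langle p,D^m(\omega S\varphi)\rangle|\le Ch^{1/2-m}\|p\|_{L^2(I_a)}\|S\varphi\|_{H^m[a-1,a+1]}.$$

This proves (a).

Sobolev embedding and (6.10) also give $\|\kappa_\tau\|_k\le C|d|(1+|k-\tau|)^{-2}$. As $2>3/2$, this settles (b) for large $|k-\tau|$. For bounded $|k-\tau|$, use the strong convergence of $\Pi$ to $I$. It is uniform on the compact set of functions $\kappa_\tau$ with $|d|\le1$ and $0\le\tau\le1$. Convolution with a Schwartz function preserves both the decay and the compactness. ∎

Let $\eta_k$ be the largest of the following noise terms: $\|UW\xi\|_k$; the values $|\xi_i|$ and $|z_i-Ez_i|$ for the block containing $[k,k+1]$; and $|F(a)-EF(a)|$ for grid points $a\in[k,k+1]$. There is a constant $c_3=c_3(m,M)$ such that

$$E\sum_k(\eta_k^+)^2=O(J+1),\qquad\text{where }\eta_k^+=(\eta_k-c_3\sqrt\ell)_+.\tag{6.11}$$

To see this, we use Talagrand's inequality in the form of Massart (2000). Let $Z$ be the norm of a sum of independent centered vectors in a separable Hilbert space, each of norm at most $K$. Suppose every unit linear functional of the sum has variance at most $v$. Then, for an absolute constant $C$,

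$$P\{Z>2EZ+C(\sqrt{vx}+Kx)\}\le e^{-x}.$$

For our noise terms, $v\le C(m,M)$, $K\le C'/\sqrt\nu$ and $EZ\le C'$. Integration gives $E(\eta_k^+)^2\le C'e^{-\ell}$. This handles the $O(N)$ indices in $[-1/\beta,2/\beta]$, since $Ne^{-\ell}=J+1$. Outside that interval, $E\eta_k^2\le C'N/k^2$, because the test functions and $Uw$ decay at least as $1/|x|$. These terms sum to $O(1)$, proving (6.11).

Call a block *special* if it lies within $T'$ of a breakpoint, where $T'\ge T$ is a large constant. There are $O(J+1)$ special blocks.

**Lemma 3.** *For $T'$ large enough,*

$$E\Gamma(0)\le P_n-\sigma-\epsilon\sum_iE\mathcal G_i-(1-\epsilon)\sum_{i\ \mathrm{special}}E\mathcal G_i+o\{(J+1)\ell\}.$$

**Proof.** We have $E\|u\|^2\le\|w\|^2/\beta+\|Sg\|^2\le P_n-\sigma$, and

$$\Gamma(0)=\|u\|^2+\sum_i\{2\langle\xi_i,G(z_i)\rangle-\mathcal G_i\}.$$

Since $G$ is Lipschitz, $E\langle\xi_i,G(z_i)\rangle\le CE(|\xi_i||z_i-Ez_i|)$. The special blocks and the blocks outside $[-1/\beta,2/\beta]$ thus contribute $O(J+1)$ to the sum of these expectations.

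Consider any other block, and put $K_i=\operatorname{Cov}(z_i,\xi_i)$. In (6.6), one of the two test functions is integrable and $\|f_\beta\|^2\le M/\beta$. The last term of (6.6) is therefore $O(\sqrt\beta)$. Also $f_\beta$ is nearly constant within distance $T'$ of the block. For large $T'$ and $n$, it follows that $\|K_i-v_i\Sigma\|\le\epsilon^2$ for some $v_i\in[0,M]$.

Write $\xi_i$ as a sum over the observations. In each term, expand $G(z_i)$ about the value with that observation's centered contribution removed. Each contribution is $O(\nu^{-1/2})$, so (6.8) gives

$$E\langle\xi_i,G(z_i)\rangle=E\operatorname{tr}\{\nabla G(z_i)K_i\}+O(\sqrt{\ell/\nu}).$$

Since $(\Sigma+\epsilon I)^{-1}\Sigma\le I$,

$$2\operatorname{tr}\{\nabla G(r)K_i\}\le C'\chi+2(1+\epsilon)\chi'|r|^2,$$

with $\chi$ evaluated at $q(r)$.

By (4.2), $2(1+\epsilon)\chi'\le(1-2\epsilon)(2\chi-\chi^2)$ for large $\ell$. To check this, use $\chi'\le(1-4\epsilon)\chi$ where $\chi\le\epsilon$, and $\chi'=O(1/\ell)$ elsewhere. Next, $C'\chi\le C'e^{-\ell}$ if $q(r)\le\epsilon\ell$. Otherwise $|r|^2\ge2M\epsilon^2\ell$, so $C'\chi\le\epsilon\chi|r|^2$. As $\mathcal G_i=(2\chi-\chi^2)|z_i|^2$, we obtain

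$$2E\langle\xi_i,G(z_i)\rangle\le(1-\epsilon)E\mathcal G_i+O(e^{-\ell}+\sqrt{\ell/\nu}).$$

There are $O(N)$ such blocks, and $\nu\asymp N^{2m}$. The remainders sum to $O(J+1+\sqrt\ell)$. ∎

The next lemma shows that a large local concentration of roughness always produces a comparable gain.

**Lemma 4.** *For large $A$, there are a constant $c_4=c_4(m,M)$ and random $e_k\ge0$ such that*

$$\|g\|_k+\|Sg\|_k+\eta_k\le c_4\sqrt\ell+e_k,\qquad\mathcal X:=\sum_ke_k^2\le C\Big\{\sigma+\sum_i\mathcal G_i+\sum_k(\eta_k^+)^2\Big\}.$$

**Proof.** Let $\Phi$ have a smooth, even, compactly supported multiplier equal to one on $[-2,2]$. Then $\|g-Sg\|^2+\|g-\Phi g\|^2\le C\sigma$, and

$$\|g\|_k\le\|\Pi Sg\|_k+\|g-Sg\|_k+\|g-\Phi g\|_k+\|(I-\Pi)\Phi g\|_k.\tag{6.12}$$

For $k$ in block $i$,

$$\|\Pi Sg\|_k\le\eta_k+2\sqrt{M\ell}+\|z_i\|_k1\{|z_i|^2>4M\ell\}.$$

By (6.8), the squares of the last terms sum to at most $\mathcal G_i$ over the block.

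The embedding of $H^1(0,1)$ in $L^2(0,1)$ is compact, and $\Phi$ has a Schwartz kernel. For large $A$, the last term of (6.12) is therefore at most $\sum_l\omega_{k-l}\|g\|_l$, with $\omega_l\ge0$ and $\sum\omega_l\le1/2$. Iterate (6.12). The sequence $\|g\|_k$ is then bounded by the first three terms, convolved with a nonnegative sequence of sum at most two. This convolution at most doubles both the supremum norm and the Euclidean norm. Finally, $\|Sg\|_k\le\|g\|_k+\|g-Sg\|_k$. ∎

Call a random quantity *negligible* if its expected absolute value is at most

$$Ch^{1/2}\{(J+1)\ell+E\mathcal X\}+o\{(J+1)\ell\}.$$

Define

$$\mathcal E(\Delta)=\sum_k(\sqrt\ell+e_k+\|\Delta\|_k)\|\Delta\|_k.$$

By (6.7), (6.8) and Lemma 4,

$$\Gamma(\zeta'+\Delta)\le\Gamma(\zeta')+C\mathcal E(\Delta)\quad\text{whenever }\Pi\zeta'=\zeta'.\tag{6.13}$$

We use the following criterion for a sum of bumps as in (6.9). Suppose that at most $C(J+1)$ of the sizes are below a fixed positive multiple of $\sqrt\ell$, and that

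$$E\sum\alpha^2\le Ch\{(J+1)\ell+E\mathcal X\}+O(J+1).\tag{6.14}$$

Then $\mathcal E(\Delta)$ is negligible. Indeed, (6.9) and the inequality $2xy\le h^{1/2}x^2+h^{-1/2}y^2$ give

$$\mathcal E(\Delta)\le Ch^{1/2}\{(J+1)\ell+\mathcal X\}+Ch^{-1/2}\sum\alpha^2.$$

**Lemma 5.** *For a suitable $c_2$, we have $\zeta=\sum_{\tau\in\mathcal M}\kappa_\tau+\Delta$, with $\mathcal E(\Delta)$ negligible. The random set $\mathcal M$ consists of interior breakpoints with $|d|^2\le C_0\ell$, where $C_0=Ch^{1-2m}$.*

**Proof.** Let $F_0(a)$ be the contribution of the jumps to $EF(a)$. It vanishes unless a breakpoint lies within $2h$ of $a$. Integration by parts gives $|EF(a)-F_0(a)|\le Ch^m\|g\|_{L^2(I_a)}$. By Lemma 4, we can choose $c_2=c_2(m,M)$ so that

$$|F(a)-F_0(a)|\le\tfrac12c_2\sqrt\ell+Y(x)\quad(|a-x|\le2),\qquad Y(x)=C\sum_{|k-x|\le4}(h^me_k+\eta_k^+).\tag{6.15}$$

Call $x$ *rough* if $Y(x)>c_2\sqrt\ell/2$. Flagged points are more than one unit apart, so each breakpoint has at most one flag within $2h$. We distinguish four cases.

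(i) *A flag $a$ has no breakpoint within $2h$.* By (6.15), $a$ is rough and $|\hat d_a|_h\le CY(a)$.

(ii) *A breakpoint $\tau$ has no flag within $2h$.* Consider the leftmost maximizer of $|F|$ within $2h$ of $\tau$. It is not flagged. Its value is therefore at most $c_2\sqrt\ell$, or at most the value at a nearby point where $F_0=0$. By (6.15), $|d|_h\le C\{\sqrt\ell+Y(\tau)\}$. If $\tau$ is rough, then $|d|_h\le CY(\tau)$. Otherwise we put $\tau$ in $\mathcal M$. An end of the support cannot enter $\mathcal M$, since its jump is at least $M_0\sqrt\nu$.

(iii) *A flag $a$ is within $2h$ of $\tau$, and $c_1|d|_h>2|F(a)|$.* The maximality of $|F(a)|$ gives

$$c_1|d|_h\le|F(a)|+\tfrac12c_2\sqrt\ell+Y(\tau).$$

Hence $\tau$ is rough, and $|d|_h+|\hat d_a|_h\le CY(\tau)$.

(iv) *A flag $a$ is within $2h$ of $\tau$, and $c_1|d|_h\le2|F(a)|$.* The fitted family now contains a function $p^*$ with the true breakpoint and jumps, such that

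$$\|\theta-p^*\|_{L^2(I_a)}\le Ch^m\|g\|_{L^2(I_a)}.$$

Let $p$ be the fitted function minus $p^*$. We can write $p=p_1\pm p_d(\cdot-\tau)1_I$, where $I$ is the interval between $\tau$ and $\hat\tau_a$. The function $p_1$ has two polynomial pieces. They agree with $p$ on the two outer intervals of length $h$, so their coefficients are at most $C'\|p\|$. Consequently $\|p_d(\cdot-\tau)1_I\|\le C'\|p\|$ as well.

For a fixed function $\varphi$, symmetrization and Lévy's maximal inequality give

$$E\sup_I|\xi(\varphi1_I)|^4\le CE\Big\{\nu^{-1}\sum_i\varphi^2(X_i/\beta)\Big\}^2\le C\big(\|\varphi\|^4+\nu^{-1}\|\varphi\|_\infty^2\|\varphi\|^2\big),$$

the supremum being over intervals. Apply this to the monomials on $[\tau-1,\tau+1]$ to control $\xi(p_1)$.

Next apply it to $p_d(\cdot-\tau)$, restricted to the largest intervals on either side of $\tau$, within $[\tau-1,\tau+1]$, on which its norm is at most $2^j$. Since $|d|\le C\sqrt\nu$, the fourth moment is at most $C2^{4j}$. The series $\sum_{j\ge0}2^{4j-6j}$ converges, so

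$$|\xi(p)|\le Z_\tau(1+\|p\|)^{3/2},\qquad EZ_\tau^4\le C',$$

with $Z_\tau$ defined without reference to the flag. The definition of the fit gives

$$\|p\|^2\le2\langle\theta-p^*,p\rangle+2\xi(p)+1.$$

Therefore $\|p\|\le C\{h^m\sqrt\ell+Y(\tau)+1+Z_\tau^2\}$.

Now apply Lemma 2. Apart from $\mathcal M$, cases (i) to (iii) give bumps of size $Ch^{1/2-m}Y(x)$ at rough points $x$. Case (iv) gives at most $J+2$ bumps, of sizes

$$Ch^{1/2}\sqrt\ell+Ch^{1/2-m}Y(\tau)+C'(1+Z_\tau^2).$$

By (6.11) and the definition of $Y$, these sizes satisfy the criterion (6.14). ∎

### 6.3. Proofs of the theorems and the corollary

**Proof of Theorem 2.** Fix $\rho\in(\rho^*,1)$. We first choose a smooth even function $\gamma$, with compact support in $\{|\lambda|>1\}$, such that

$$\int b^2|\psi_d|^2\Big\{\frac{(b+\epsilon)(1-\gamma)^2}{\rho}+2\gamma-1+\frac{\gamma^2}{t^2-1}\Big\}d\lambda\le0\tag{6.16}$$

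for all admissible $d$ and all small $\epsilon$. For $\epsilon=0$ and

$$\gamma=\frac{(1-\rho)(t^2-1)}{t^2-1+\rho}1\{t>1\},$$

the integral equals $\Psi_\rho(d)$, which is negative definite. Multiplying this $\gamma$ by a suitable smooth cutoff gives (6.16), by dominated convergence.

Given $\epsilon$ and $h$, take $A$ and $T\ge1/h$ large enough for the uses of Lemma 2(b) below. Put $\zeta'=\sum_{\tau\in\mathcal M}\Pi_\tau\kappa_\tau$. Each $(I-\Pi_\tau)\kappa_\tau$ with $\tau\in\mathcal M$ is then a bump of size $h^{1/2}\sqrt\ell$. By Lemma 5, (6.13) and (6.14), $\Gamma(\zeta)$ exceeds $\Gamma(\zeta')$ by at most a negligible quantity.

For large $n$, different breakpoints affect different blocks, all of them special. Put $r_i=z_i+\Pi_i\zeta'$. In $\Gamma(\zeta')-\Gamma(0)$, the terms containing $\xi_i$ are bounded by $C\sqrt\ell\sum_{\mathrm{special}}|\xi_i|$, which is negligible. Up to these terms,

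$$\Gamma(\zeta')-\Gamma(0)-(1-\epsilon)\sum_{i\ \mathrm{special}}\mathcal G_i\le\sum_{i\ \mathrm{affected}}\{|H(r_i)|^2-(1-\epsilon)|z_i|^2\}.\tag{6.17}$$

Each summand is at most $4M\ell$. Over the random offset, a given $\Pi_\tau$ involves two blocks with probability at most $3/\sqrt T$. Such breakpoints are therefore negligible. Blocks with $H(r_i)=0$ contribute at most zero.

Let $\mathcal M'$ be the set of remaining breakpoints, so that $|\mathcal M'|\le J_f$. Each has a single block $i$, in which $q(r_i)\le(1+8\epsilon)\ell$. Its summand in (6.17) is at most

$$4\epsilon M\ell+(1-\epsilon)(|r_i|^2-|z_i|^2).\tag{6.18}$$

For $\tau\in\mathcal M'$, split $\kappa_\tau=\kappa_\tau^1+\kappa_\tau^2$, where $\kappa_\tau^2$ is obtained by applying the multiplier $\gamma$. Then

$$|r_i|^2-|z_i|^2=2\langle r_i,\Pi_i\kappa_\tau^1\rangle+2\langle z_i,\Pi_i\kappa_\tau^2\rangle+2\langle\Pi_i\kappa_\tau,\Pi_i\kappa_\tau^2\rangle-\|\Pi_i\kappa_\tau\|^2.$$

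The first term satisfies

$$2\langle r_i,\Pi_i\kappa_\tau^1\rangle\le2\rho Mq(r_i)+\rho^{-1}\langle\Pi_i\kappa_\tau^1,(B+\epsilon I)\Pi_i\kappa_\tau^1\rangle.$$

By Lemma 2(b), we can remove $\Pi_i$ from the terms quadratic in $\kappa_\tau$ at a cost of at most $h^{1/2}\ell$ each. Also,

$$\langle z_i,\Pi_i\kappa_\tau^2\rangle=\langle Sg,\kappa_\tau^2\rangle-\langle Sg,(I-\Pi_i)\kappa_\tau^2\rangle+\langle z_i-Ez_i,\kappa_\tau^2\rangle.$$

The sum of the second terms is negligible by Lemmas 2(b) and 4 and (6.14). The sum of the third terms has expected absolute value $O(J\sqrt\ell)$.

Let $\kappa_\tau^3$ be obtained from $\kappa_\tau^2$ by applying the multiplier $(t^2-1)^{-1/2}$. By the definition of $\sigma$,

$$2\Big\langle Sg,\sum_{\mathcal M'}\kappa_\tau^2\Big\rangle\le\sigma+\Big\|\sum_{\mathcal M'}\kappa_\tau^3\Big\|^2=\sigma+\sum_{\mathcal M'}\|\kappa_\tau^3\|^2+o\{(J+1)\ell\}.$$

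The equality holds because the $\kappa_\tau^3$ are translated combinations of finitely many Schwartz functions. Their coefficients are $O(\sqrt\ell)$, and their separation tends to infinity.

For each $\tau$, the quadratic terms now add up to

$$\rho^{-1}\langle\kappa_\tau^1,(B+\epsilon I)\kappa_\tau^1\rangle+2\langle\kappa_\tau,\kappa_\tau^2\rangle-\|\kappa_\tau\|^2+\|\kappa_\tau^3\|^2.$$

This is the integral in (6.16) divided by $2\pi$, so it is at most zero. Hence, up to negligible terms,

$$\sum_{\mathcal M'}(|r_i|^2-|z_i|^2)\le\sigma+2\rho M(1+8\epsilon)J_f\ell.$$

Combining this with (6.17), (6.18) and Lemma 3 gives

$$\begin{aligned}E\Gamma(\zeta)\le{}&P_n+2\rho MJ_f\ell+20\epsilon MJ\ell-\epsilon\Big(\sigma+\sum_iE\mathcal G_i\Big)\\&+Ch^{1/2}\{(J+1)\ell+E\mathcal X\}+o\{(J+1)\ell\}.\end{aligned}$$

By Lemma 4 and (6.11), $E\mathcal X\le C(\sigma+\sum E\mathcal G_i)+O(J+1)$. The constants $C$ do not depend on $h,A,T$. For small $h$, the negative term therefore absorbs $Ch^{1/2}E\mathcal X$, up to $O(J+1)$.

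Choose in turn $\rho$ close to $\rho^*$, then $\epsilon$ small, then $h$ small, and finally $A,T,T'$ large. This proves Theorem 2. ∎

**Proof of Theorem 1.** Section 6.1 gives the lower bound. Theorem 2 gives the upper bound, since $J_f\le J$ and $\epsilon_0$ is arbitrary. ∎

**Proof of the corollary.** If $J=o(N)$, Theorem 1 applies and $(J+1)\ell=o(P_n)$.

Conversely, suppose that $nR_n-P_n=\epsilon_nN$ with $\epsilon_n\to0$, while $J\ge cN$ along a subsequence. Choose $J'\to\infty$ with $|\epsilon_n|N\le J'=o(N)$. Along the subsequence, the class for $J'$ is eventually contained in the class for $J$. Theorem 1 then gives

$$nR_n-P_n\ge\{2\rho^*M+o(1)\}J'\log(N/J').$$

This exceeds $|\epsilon_n|N$ for large $n$, a contradiction. ∎
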